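# A Short Coupling Proof of Propagation of Chaos in Major-Minor Mean Field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Major-minor mean field control (M3FC) replaces one influential agent and many similar ones by a single Markov decision process. The replacement is justified by the propagation of chaos theorem of Cui, Fabian, Tahir and Koeppl (2024), which holds on compact metric spaces, uniformly over Lipschitz policies. We give a short proof of this theorem at full strength. Passive agents are added to the limiting system, and each random draw is coupled optimally with its counterpart in the finite system. The theorem then follows from two inequalities, with no regularity estimate for the mean field dynamics. The same proof gives the optimal dependence on the number of agents on every compact state space. Near-optimality and convergence of policy gradients follow in a few lines each.

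## 1. Introduction

Cooperative multi-agent reinforcement learning becomes tractable for large populations when agents interact through their empirical distribution, the mean field (MF). Cui et al. (2024) introduced M3FC to accommodate, next to these *minor* agents, a *major* agent whose influence does not vanish as the population grows. Their central approximation result (their Theorem 2) says that the finite system converges to its limit, uniformly over policies and test functions. Their guarantees for near-optimality and policy gradients rest on it. This is the theorem we reprove.

**Proofs by stability of the limit.** The original argument is an induction over classes of test functions (Cui et al., 2024, Appendices J–L, drawing on Appendix E). It proves that the MF transition map is Lipschitz, and then that test functions stay equi-Lipschitz when pulled back by one time step. The sampling error is bounded in an auxiliary metric and transferred through concave moduli of continuity. The rate for finite state spaces takes a further computation. In related models, Mondal et al. (2023) and Vuckovic (2026) also rely on stability of the limiting dynamics.

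**Limitations of shared noise.** The other classical approach compares the agents with independent copies driven by the same noise (Sznitman, 1991). Motte and Pham (2022) use it for open-loop MF control with common noise. They need transitions given by a random map that is Lipschitz in expectation, and the kernels allowed in M3FC need not have this form (Appendix A). The major agent is also not an exogenous noise that both systems could share, since it reacts to the MF. Table 1 compares these proofs.

*Table 1: Proofs of propagation of chaos in discrete time. The last column says whether the proof needs a stability estimate for the limiting MF dynamics.*

| Ref. | *major agent* | *non-finite spaces* | *all Lipschitz kernels* | *needs stability* |
|---|---|---|---|---|
| Motte and Pham (2022) | common noise only | ✓ | ✗ | no |
| Mondal et al. (2023) | global state only | ✗ | ✓ | yes |
| Cui et al. (2024) | ✓ | ✓ | ✓ | yes |
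| Vuckovic (2026) | ✗ | ✓ | ✓ | yes |
| this paper | ✓ | ✓ | ✓ | no |

**Contribution.** We keep the independent copies, but replace shared noise by an optimal coupling at every draw, including those of the major agent. Both devices are classical, and Appendix A credits them in detail. Together they let us apply the Lipschitz assumptions exactly as stated, so that no composite map has to be analyzed. We obtain (i) a proof without the two Lipschitz lemmas, the induction over function classes, the auxiliary metric or the moduli of continuity; (ii) one bound for finite and non-finite spaces, which is sharp in the number of agents; and (iii) short derivations of the two consequences mentioned above. The one added ingredient is a measurable choice of optimal couplings, a textbook fact whose short proof we include.

## 2. Major-Minor Mean Field Control

We first recall the model and then state the results. All proofs are in the appendix.

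*Notation: All state and action spaces are compact metric spaces. Every metric is written $d$, and products carry the sum metric. The space $\mathcal P(S)$ of Borel probability measures on $S$ carries the Wasserstein distance $W_1(\alpha,\beta)=\min \mathbb E\, d(X,Y)$, where the minimum is over couplings $X\sim\alpha$, $Y\sim\beta$. Kernels are viewed as maps into $(\mathcal P(S),W_1)$.*

### 2.1 Finite-Agent System

The minor agents $i=1,\dots,N$ have states in $\mathcal X$ and actions in $\mathcal U$. The major agent $i=0$ has states in $\mathcal X^0$ and actions in $\mathcal U^0$. The initial states are independent, with law $\mu_0$ for each minor agent and a fixed law for the major agent. Write

$$\mu^N_t=\frac1N\sum_{i=1}^N\delta_{x^{i,N}_t},\qquad z^N_t=(x^{0,N}_t,u^{0,N}_t,\mu^N_t).$$

At each time $t\ge0$ the following draws are made in order, for $i=1,\dots,N$. Each has the stated law conditionally on all earlier draws.

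$$
\begin{aligned}
u^{0,N}_t&\sim\pi^0_t(\cdot\mid x^{0,N}_t,\mu^N_t),\\
u^{i,N}_t&\sim\pi_t(\cdot\mid x^{i,N}_t,z^N_t),\\
x^{0,N}_{t+1}&\sim p^0(\cdot\mid z^N_t),\\
x^{i,N}_{t+1}&\sim p(\cdot\mid x^{i,N}_t,u^{i,N}_t,z^N_t).
\end{aligned}\tag{1}
$$

The policies $(\pi,\pi^0)$ range over a class $\Pi\times\Pi^0$. For a reward $r$ and a discount $\gamma\in(0,1)$, the objective is $J^N(\pi,\pi^0)=\mathbb E\sum_{t\ge0}\gamma^t r(z^N_t)$.

**Remark 1.** Our minor agents may observe the current major action. The model of Cui et al. is the special case in which $\pi_t$ ignores it. The extra freedom is useful in Section 3.

### 2.2 Mean Field Control Limit

Let $P_t(\cdot\mid x,z)=\int p(\cdot\mid x,u,z)\,\pi_t(\mathrm du\mid x,z)$ be the one-step kernel of a minor agent. The limit $z_t=(x^0_t,u^0_t,\mu_t)$ starts from $\mu_0$ and the same initial major law, and evolves by

$$
u^0_t\sim\pi^0_t(\cdot\mid x^0_t,\mu_t),\qquad
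x^0_{t+1}\sim p^0(\cdot\mid z_t),\qquad
\mu_{t+1}=\int P_t(\cdot\mid x,z_t)\,\mu_t(\mathrm dx).\tag{2}
$$

Its objective is $J(\pi,\pi^0)=\mathbb E\sum_{t\ge0}\gamma^t r(z_t)$. This is the M3FC Markov decision process of Cui et al. under the policy they denote by $(\Phi^{-1}(\pi),\pi^0)$.

### 2.3 Finite Agent Convergence

The hypotheses are those of the original theorem, with $L\ge1$ a common bound for the constants. As in the original proof, Lipschitz continuity refers to all arguments jointly.

**Assumption 1.** The maps $p$, $p^0$ and $r$ are $L$-Lipschitz.

**Assumption 2.** For every $(\pi,\pi^0)\in\Pi\times\Pi^0$ and every $t$, the kernels $\pi_t$ and $\pi^0_t$ are $L$-Lipschitz.

We compare the approximation error with the error of i.i.d. sampling,

$$\varepsilon_N=\sup_{\nu\in\mathcal P(\mathcal X)}\mathbb E\,W_1(\nu^N,\nu),$$

where $\nu^N$ is the empirical measure of $N$ independent samples from $\nu$.

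**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $K=2(5L)^3$. For every $N$ and every $(\pi,\pi^0)\in\Pi\times\Pi^0$, the systems (1) and (2) can be coupled so that*

$$\mathbb E\,d(z^N_t,z_t)\le 3K^{t+1}\varepsilon_N\qquad\text{for all }t\ge0.\tag{3}$$

*Hence, for every $t$ and every family $\mathcal F$ of $L_{\mathcal F}$-Lipschitz functions on $\mathcal X^0\times\mathcal U^0\times\mathcal P(\mathcal X)$,*

$$\sup_{f\in\mathcal F,\ \pi\in\Pi,\ \pi^0\in\Pi^0}\big|\mathbb E f(z^N_t)-\mathbb E f(z_t)\big|\le 3L_{\mathcal F}K^{t+1}\varepsilon_N.\tag{4}$$

*The right-hand side tends to zero as $N\to\infty$, and is $\mathcal O(1/\sqrt N)$ if $\mathcal X$ is finite.*

The assertions about (4) contain Theorem 2 of Cui et al. Summing over time recovers their **near-optimality** result.

**Corollary 1.** *Under Assumptions 1 and 2, $\eta_N:=\sup_{\Pi\times\Pi^0}|J^N-J|\to0$. Every maximizer of $J$ over $\Pi\times\Pi^0$ is $2\eta_N$-optimal for $J^N$ over $\Pi\times\Pi^0$.*

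Cui et al. close by asking about the rate $\mathcal O(1/\sqrt N)$ for non-finite $\mathcal X$. This rate fails in general. It does hold when the MF enters through averages of Lipschitz features.

**Proposition 1.**

*(a) On every compact $\mathcal X$ there is a model with $L=L_{\mathcal F}=1$ for which the left-hand side of (4) is at least $\varepsilon_N$ for all $N$ and all $t\ge1$. On $\mathcal X=[0,1]^n$ with the maximum norm, $\varepsilon_N\ge\frac14(2N)^{-1/n}$.*

*(b) Let $\varphi$ be a $1$-Lipschitz map from $\mathcal X$ to a Hilbert space, and put $\rho(\mu,\nu)=\|\int\varphi\,\mathrm d(\mu-\nu)\|$. Suppose the Lipschitz conditions on the kernels, the policies and $\mathcal F$ hold with $\rho$ in place of $W_1$ in the MF argument. Then (4) holds with $\operatorname{diam}(\mathcal X)/\sqrt N$ in place of $\varepsilon_N$.*

## 3. Finite-Agent Policy Gradients

In the learning algorithm of Cui et al., a stationary policy $\tilde\pi^\theta(\cdot\mid x^0,\mu)$ draws a pair $(u^0,\xi)$, with $\xi$ in a compact parameter space $\Xi$. A minor agent in state $x$ then draws its action from a decision rule $\Gamma(\xi)(\cdot\mid x)$. If we regard $(u^0,\xi)$ as the major action, this is an instance of (1), by Remark 1.

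Let $\tilde\pi^\theta$ have a positive density $\tilde\pi^\theta(z)$, differentiable in $\theta$, with respect to a probability measure $\lambda$ on $\mathcal U^0\times\Xi$. We use their regularity hypothesis in the following explicit form.

**Assumption 3.** The kernels $(x,\xi)\mapsto\Gamma(\xi)(\cdot\mid x)$ and $(x^0,\mu)\mapsto\tilde\pi^\theta(\cdot\mid x^0,\mu)$ are $L$-Lipschitz for all $\theta$. Either $\nabla_\theta\log\tilde\pi^\theta$ or $\nabla_\theta\tilde\pi^\theta$ is bounded and Lipschitz in $z$, uniformly in $\theta$.

The policy gradient of the limit, in the form of Sutton et al. (1999), is

$$G(\theta)=\sum_{s\ge0}\gamma^s\,\mathbb E\big[Q^\theta(z_s)\,\nabla_\theta\log\tilde\pi^\theta(z_s)\big],\qquad Q^\theta(z_s)=\mathbb E\Big[\sum_{t\ge s}\gamma^{t-s}r(z_t)\,\Big|\,z_s\Big].$$

Let $G^N(\theta)$ be the same expression with $z^N$ in place of $z$ throughout. One coupling gives (3) at all times, so we obtain their Theorem 3 without a separate convergence result for action values.

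**Theorem 2.** *Under Assumptions 1 and 3, $\sup_\theta\|G^N(\theta)-G(\theta)\|\to0$ as $N\to\infty$.*

## 4. Conclusion and Discussion

Propagation of chaos in M3FC comes down to two facts. A random draw enlarges the error by at most a constant factor, and forming the MF adds at most the error of i.i.d. sampling. The resulting order in $N$ cannot be improved in general. Our constant grows exponentially in $t$, and we have not tried to optimize it. The dynamic programming principle of Cui et al. is a separate result, which we neither use nor reprove.

## A. Related Work

Comparison with independent copies goes back to McKean; see Sznitman (1991), which also contains the dimension-free variance argument behind Proposition 1(b). Nourian and Caines (2013) use such a comparison for major-minor games in continuous time. Coupling conditional laws optimally, one draw at a time, goes back at least to Dobrushin (1970). Clarté et al. (2022) give a coupling proof for nonlinear Monte Carlo samplers.

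Two arguments are closest to ours. The first is Theorem 2.1 of Motte and Pham (2022), whose inequality (2.15) corresponds to our (7) below. Their use of shared noise cannot cover Assumption 1. For example, the kernel $p(\cdot\mid x,u,z)=\mu$ on $\mathcal X=[0,1]^2$ is $1$-Lipschitz. A random map $F(\mu,\cdot)\sim\mu$ with $\mathbb E\,d(F(\mu,\cdot),F(\nu,\cdot))\le C\,W_1(\mu,\nu)$ would give a bi-Lipschitz embedding of $(\mathcal P([0,1]^2),W_1)$ into $L_1$. No such embedding exists (Naor and Schechtman, 2007). This obstruction appears in Li and Anantharam (2019).

The second is Theorem 2.2 of Vuckovic (2026), who couples transitions optimally for nonlinear Markov chains on $\mathbb R^n$ without a major agent. There, convergence of the empirical measure is proved first, from Lipschitz continuity of the MF map, and the coupling transfers it to individual particles. In our proof the coupling alone gives both. That paper also gives an $N^{-1/n}$ lower bound in its setting.

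General perturbation bounds for Markov chains (Rudolf and Schweizer, 2018) offer another route. To apply them with the limit as the reference chain, one must first show that its kernel is Lipschitz, which is the step we avoid.

The estimates for $\varepsilon_N$ in Lemma 1 and Proposition 1(a) are elementary versions of arguments of Dudley (1969). Lemma 2 is a special case of Villani (2009, Corollary 5.22), and we prove it by the classical construction of Borel sections (Federer and Morse, 1943).

## B. Proof of Theorem 1

We use two standard facts that do not involve the dynamics. They are proved in Appendices C and D.

**Lemma 1.** *We have $\varepsilon_N\to0$. If $\mathcal X$ is finite, then $\varepsilon_N\le\frac12\operatorname{diam}(\mathcal X)\sqrt{|\mathcal X|/N}$.*

**Lemma 2.** *On a compact metric space, an optimal coupling of $\alpha$ and $\beta$ can be chosen as a Borel function of $(\alpha,\beta)$.*

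*Proof of Theorem 1.* Fix $N$ and the policies.

**Step 1: Add passive agents to the limit.** Give them i.i.d. initial states $x^1_0,\dots,x^N_0\sim\mu_0$, independent of $x^0_0$, and let

$$u^i_t\sim\pi_t(\cdot\mid x^i_t,z_t),\qquad x^i_{t+1}\sim p(\cdot\mid x^i_t,u^i_t,z_t).$$

They do not affect (2), so the whole path $(z_s)_{s\ge0}$ may be drawn first. Given this path, they are independent Markov chains with initial law $\mu_0$ and kernels $P_t(\cdot\mid\cdot,z_t)$. By the last equation of (2), each has conditional law $\mu_t$ at time $t$. Therefore $\bar\mu_t=\frac1N\sum_{i=1}^N\delta_{x^i_t}$ satisfies

$$\mathbb E\,W_1(\bar\mu_t,\mu_t)\le\varepsilon_N.\tag{5}$$

**Step 2: Couple every draw.** The enlarged limit and the finite system now consist of the same list of draws. Start them from identical states and go through the list in the order of (1). At each draw, given the joint past, sample the two versions from an optimal coupling of their prescribed laws (Lemma 2). Each version has the correct conditional law, and that law depends only on the past of its own system. So each system keeps its distribution, and (5) remains valid.

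**Step 3: Track the errors.** For a state, action or MF $v$, let $\operatorname{err}(v)$ be the expected distance between its two versions.

Every draw $v$ uses an $L$-Lipschitz kernel $k$ with at most five inputs, counting $z$ as three. Call these $w^N=(w^N_j)_j$ in the finite system and $w=(w_j)_j$ in the limit. Since the coupling is optimal,

$$\operatorname{err}(v)=\mathbb E\,W_1\big(k(\cdot\mid w^N),k(\cdot\mid w)\big)\le 5L\max_j\operatorname{err}(w_j).\tag{6}$$

For the MF, match $x^{i,N}_t$ with $x^i_t$ and use (5):

$$\operatorname{err}(\mu_t)\le\mathbb E\,W_1(\mu^N_t,\bar\mu_t)+\mathbb E\,W_1(\bar\mu_t,\mu_t)\le\frac1N\sum_{i=1}^N\operatorname{err}(x^i_t)+\varepsilon_N.\tag{7}$$

Suppose that all major and minor states at time $t$ have error at most $e=K^t\varepsilon_N$, as is the case for $t=0$. By (7), the MF has error at most $2e$. Applying (6) three times bounds the error of the major action by $2(5L)e$, that of each minor action by $2(5L)^2e$, and that of each next state by $2(5L)^3e=Ke$. This closes the induction.

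In particular, each of the three components of $z_t$ has error at most $K^{t+1}\varepsilon_N$, which gives (3). The bound does not depend on the policies, so (4) follows. Lemma 1 gives the last assertion. ∎

## C. Proof of Lemma 1

*Proof.* Given $\delta>0$, use compactness to partition $\mathcal X$ into Borel sets $A_1,\dots,A_m$ of diameter at most $\delta$. Put $a_j=\nu^N(A_j)$ and $b_j=\nu(A_j)$. To transport $\nu^N$ to $\nu$, move mass $\min(a_j,b_j)$ within each $A_j$, at total cost at most $\delta$. The remaining mass is $\frac12\sum_j|a_j-b_j|$, and it travels at most $\operatorname{diam}(\mathcal X)$.

Since $Na_j$ is binomial with parameters $N$ and $b_j$, we have $\mathbb E|a_j-b_j|\le\sqrt{b_j/N}$. By Cauchy–Schwarz, $\sum_j\sqrt{b_j}\le\sqrt m$. Hence

$$\varepsilon_N\le\delta+\tfrac12\operatorname{diam}(\mathcal X)\sqrt{m/N}.$$

Let $N\to\infty$ and then $\delta\to0$. For finite $\mathcal X$, take singletons and $\delta=0$. ∎

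## D. Proof of Lemma 2

*Proof.* Call the space $S$, and let $M(\kappa)$ be the pair of marginals of $\kappa\in\mathcal P(S\times S)$. The set $O=\{\kappa:\int d\,\mathrm d\kappa=W_1(M(\kappa))\}$ of optimal couplings is closed, hence compact, and $M$ maps it continuously onto $\mathcal P(S)^2$. Like every nonempty compact metric space, $O$ is the image of the Cantor set $C\subset[0,1]$ under a continuous map $g$. Put

$$\sigma(\alpha,\beta)=\min\{c\in C:\ M(g(c))=(\alpha,\beta)\}.$$

Each set $\{\sigma\le a\}=M(g(C\cap[0,a]))$ is compact. Thus $\sigma$ is Borel, and $g\circ\sigma$ is the required choice. ∎

## E. Proof of Corollary 1

*Proof.* By (4) with $f=r$ and dominated convergence,

$$\eta_N\le\sum_{t\ge0}\gamma^t\min\big(2\|r\|_\infty,\ 3LK^{t+1}\varepsilon_N\big)\to0.$$

If $(\pi^*,\pi^{0*})$ maximizes $J$, then for every $(\pi,\pi^0)\in\Pi\times\Pi^0$,

$$J^N(\pi^*,\pi^{0*})\ge J(\pi^*,\pi^{0*})-\eta_N\ge J(\pi,\pi^0)-\eta_N\ge J^N(\pi,\pi^0)-2\eta_N.\qquad∎$$

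## F. Proof of Proposition 1

*Proof.* (a) Take one-point major spaces, $\mathcal U=\mathcal X$, $r=0$ and $p(\cdot\mid x,u,z)=\delta_u$. Let $\Pi$ consist of the constant policies $\pi_t\equiv\nu$, and let $\mathcal F$ consist of the functions $\mu\mapsto W_1(\mu,\nu)$, for $\nu\in\mathcal P(\mathcal X)$. Under the policy $\nu$ and for $t\ge1$, we have $\mu_t=\nu$, while $\mu^N_t$ is distributed as $\nu^N$. So the supremum in (4) is at least $\varepsilon_N$.

On $[0,1]^n$, let $\nu$ be Lebesgue measure and put $a=\frac12(2N)^{-1/n}$. Balls of radius $a$ around any $N$ points have total volume at most $N(2a)^n=\frac12$. At least half of the mass of $\nu$ must therefore travel a distance of at least $a$, and so $W_1(\nu^N,\nu)\ge a/2$.

(b) Since $\rho\le W_1$, the coupling of Appendix B is available. Measure the error of the MF by $\rho$. Then (6) holds by hypothesis. Conditional independence gives $\mathbb E\,\rho(\bar\mu_t,\mu_t)^2\le\operatorname{diam}(\mathcal X)^2/N$, so (7) holds with $\operatorname{diam}(\mathcal X)/\sqrt N$ in place of $\varepsilon_N$. The induction is unchanged. ∎

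## G. Proof of Theorem 2

*Proof.* In both cases of Assumption 3, $\mathbb E\|\nabla_\theta\log\tilde\pi^\theta(z_s)\|$ is bounded uniformly in $s$, and likewise for $z^N_s$. The tower property thus gives the absolutely convergent series

$$G(\theta)=\sum_{0\le s\le t}\gamma^t\,\mathbb E\big[r(z_t)\,\nabla_\theta\log\tilde\pi^\theta(z_s)\big],$$

and the same series with $z^N$ for $G^N(\theta)$. We claim that corresponding expectations differ by at most $C\min(1,K^{t+1}\varepsilon_N)$, with $C$ independent of $\theta$, $s$, $t$ and $N$.

Suppose first that $\nabla_\theta\log\tilde\pi^\theta$ is bounded and Lipschitz. Then so is $(z,z')\mapsto r(z)\nabla_\theta\log\tilde\pi^\theta(z')$, and the claim follows from (3) at times $s$ and $t$.

Suppose instead that $\nabla_\theta\tilde\pi^\theta$ is bounded and Lipschitz. The expectation equals $\mathbb E'[r(z_t)\nabla_\theta\tilde\pi^\theta(z_s)]$, where under $\mathbb E'$ the major action at time $s$ is drawn from $\lambda$. The same holds in the finite system. A constant kernel is Lipschitz, so (3) applies to this modified policy and gives the claim again.

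Summing and using dominated convergence,

$$\sup_\theta\|G^N(\theta)-G(\theta)\|\le C\sum_{t\ge0}(t+1)\gamma^t\min(1,K^{t+1}\varepsilon_N)\to0.\qquad∎$$
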